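# Lower Bounds for the `tree` Constraint with Heights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fages and Lorca enforce generalized arc-consistency for the `tree` constraint on a digraph with $n$ nodes and $m$ arcs in $O(n+m)$ time. Their reference model also has one height variable per node, which their algorithm leaves out. We study the cost of putting these variables back, with values in $[0,H]$ and a free number of trees. We give algorithms running in $\tilde O(m\min(H,\sqrt n))$ time when heights only have upper bounds, and in $\tilde O(mH)$ time for arbitrary domains. Under the $k$-Cycle hypothesis, neither bound can be improved by a polynomial factor on sparse digraphs. The first is already needed for one common height limit, and the second for interval domains. Without any hypothesis, the same two factors govern, up to logarithms, the communication needed to filter a digraph whose arcs are divided between two players.

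## 1 Introduction

A global constraint is seldom used alone, so it matters which side conditions its filtering algorithm can absorb. The `tree` constraint partitions a digraph into anti-arborescences. Beldiceanu, Flener and Lorca [3] enforced Generalized Arc-Consistency (GAC) for it in $O(nm)$ time. Fages and Lorca [10] reduced this to $O(n+m)$ with a single dominator tree. That running time is optimal, so what remains to be improved is the scope of the algorithm.

A natural extension appears in [10] itself. The authors compare their algorithm with a decomposition in which every node has a height variable that must exceed the height of its successor. There, the heights only serve to exclude circuits. But they also express a limit on the depth of the trees or, when read as dates, a time window at each node. The decomposition filters such conditions incompletely, and the linear algorithm ignores them. We ask whether complete filtering can stay near linear time once they are present.

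Table 1 gives our answer. Here $H<n$ bounds all heights, the number of trees is free, and a tilde hides logarithmic factors.

| Height domains | Time | Two-player communication |
|---|---|---|
| no height variables | $O(n+m)$ [10] | $O(n\log n)$ |
| upper bounds only | $\tilde O(m\min(H,\sqrt n))$ | $\tilde\Theta(n\min(H,\sqrt n))$ |
| intervals, or arbitrary sets | $\tilde O(mH)$ | $\tilde\Theta(nH)$ |

**Table 1.** The cost of GAC. The communication bounds are unconditional (the lower bounds take $H\ge 11$). The last two time bounds have optimal exponents on sparse digraphs under the $k$-Cycle hypothesis.

The main result is the lower bound for intervals: under that hypothesis, time windows bring back essentially the whole factor $n$ that [10] removed. Under the triangle hypothesis, the same holds on dense digraphs for combinatorial algorithms. All our hard instances have a single potential root and no circuit other than its loop, so dominators prune nothing in them.

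Section 2 fixes the notation, and Section 3 surveys the related results and states the two hypotheses. Section 4 characterizes the supported arcs and proves the lower bounds. Section 5 gives the matching algorithms, and Section 6 concludes.

## 2 Definitions

Let $G=(V,A)$ be a digraph with $n$ nodes and $m\ge n$ arcs. A node with a loop is a *potential root*. Each node $x$ has a successor variable $v_x$, ranging over its out-neighbours, and a height variable $r_x$ with a nonempty integer domain $R_x\subseteq[0,H]$. We call $H$ the *horizon*, assume $1\le H\le n-1$, and write $u_x=\max R_x$.

**Definition 1.** *The* `tree` *constraint with heights holds if, for all nodes $x$ and $y$,*
$$v_x=y\ \wedge\ x\ne y\ \Rightarrow\ r_x>r_y. \tag{1}$$
*An arc or a height value is* supported *if some solution uses it. Enforcing GAC means finding all supported arcs and values.*

This is constraint (1) of [10], taken as one global constraint. As in [10], $r_x$ is at least the distance from $x$ to its root, but need not equal it. We leave the number of trees free because bounding it makes feasibility NP-complete: with $H=1$ and a loop at every node, the possible sets of roots are the dominating sets.

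**Definition 2.** *An instance is* uniform *if every $R_x$ equals $[0,H]$. It is* capped *if $R_x=[0,u_x]$ for every $x$. It is an* interval instance *if every $R_x$ is an interval.*

We work in the *flow graph* $F$ on $V\cup\{s\}$, where $s$ is a new source with $r_s=-1$. It has an arc $(y,x)$ for each arc $(x,y)\in A$ with $x\neq y$, and an arc $(s,x)$ for each loop $(x,x)$. From now on, arcs and paths are those of $F$. A solution selects one arc entering each node of $V$, together with heights that increase along the selected arcs.

**Definition 3.** *Let $\mathrm{next}_x(t)$ be the least integer greater than $t$ that belongs to $R_x$ or exceeds $u_x$. A path that is at $y$ at time $t$ and follows the arc $(y,x)$ reaches $x$ at time $\mathrm{next}_x(t)$. Paths from $s$ start at time $-1$. The earliest arrival time at $z$ is written*

- *$e(z)$ over the paths from $s$;*
- *$e_x(z)$ over the paths from $s$ that avoid $x$;*
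- *$e_{x,t}(z)$ over the paths that start from $x$ at time $t$.*

*It is infinite if there is no such path.*

The function $\mathrm{next}_x$ is nondecreasing and satisfies $\mathrm{next}_x(t)>t$. Hence walks are no faster than paths, and Dijkstra's algorithm computes these times. In a capped instance, every arc takes one unit of time.

## 3 Dominators, Detours and Lower Bounds: A Survey

### 3.1 The Dominator Rule

If every domain is $[0,n-1]$, every tree partition extends to a solution of (1). The rule of [10] then says that an arc $(y,x)$ of a feasible instance is supported exactly when $x$ does not dominate $y$, that is, when $e_x(y)$ is finite. One dominator tree [14] answers all these questions. With restricted heights, the value of $e_x(y)$ matters too.

### 3.2 Replacement Paths

Computing distances that avoid one node or arc is the replacement paths problem. For one target in an unweighted digraph, Roditty and Zwick [18] solve it in $\tilde O(m\sqrt n)$ time. Vassilevska Williams and Williams [19] prove a matching conditional lower bound for combinatorial algorithms. Section 4.2 adapts their device of attaching paths of staggered lengths to a spine. This device spends about $q^2$ nodes on $q$ questions, so it stops at $q=\sqrt n$. Section 4.3 gives a different construction, which needs only $O(q)$ extra nodes.

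For all targets, Chechik and Magen [8] obtain $\tilde O(m\sqrt n+n^2)$ time, and this was derandomized in [7]. Dey and Gupta [9] avoid the $n^2$ term in undirected graphs. To match our lower bound on sparse digraphs, Section 5.2 must avoid it as well. It borrows two ideas. Breadth-first levels serve as hitting sets, as in Harada and Terao [12]. A separator node of the shortest path tree sorts detours by whether they rejoin the tree path, as in [11, 8].

### 3.3 Sources of Hardness

Known lower bounds on filtering concern, among other things, NP-hardness [5], the size of decompositions [6], and propagation in binary networks [4]. We know of no earlier superlinear time lower bound for the constraint of Definition 1. Ours use two standard hypotheses.

- ***$k$-Cycle hypothesis*** [15, 16]. For every $\varepsilon>0$ there is a $k$ such that no word-RAM algorithm detects a cycle of length $k$ in a digraph with $M$ arcs in $O(M^{2-\varepsilon})$ time.
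- ***Triangle hypothesis.*** For no $\varepsilon>0$ does a combinatorial algorithm detect a triangle in a graph with $N$ nodes in $O(N^{3-\varepsilon})$ time. This is equivalent to the combinatorial Boolean matrix multiplication conjecture [19]. As usual, "combinatorial" informally excludes fast matrix multiplication.

Both are unproved, and the 3SUM and APSP hypotheses, which we do not use, were recently refuted [1]. We therefore state our reductions separately from their consequences, and we also prove an unconditional bound. It rests on the following theorem [13, 17]: two players who hold subsets of a $K$-element set must exchange $\Omega(K)$ bits to decide, with error probability at most $1/3$, whether the subsets intersect.

## 4 Lower Bounds for the `tree` Constraint with Heights

### 4.1 Feasibility and filtering conditions

**Proposition 1.** *An instance has a solution if and only if $e(z)\le u_z$ for every $z\in V$.*

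*Proof.* In a solution, follow the selected arcs backwards from $z$. Heights decrease strictly, so we reach $s$. By induction along this path from $s$, each node $y$ on it is reached by time $r_y$. Hence $e(z)\le r_z\le u_z$.

Conversely, let $r_z=e(z)$. This is a value of $\mathrm{next}_z$ and is at most $u_z$, so it belongs to $R_z$. Select the last arc $(y,z)$ of an earliest path to $z$. Then $e(y)<e(z)$. □

For a node $x$ and a value $t\in R_x$, consider the condition
$$\min\big(e_x(z),\,e_{x,t}(z)\big)\le u_z\qquad\text{for all } z\in V\setminus\{x\}. \tag{2}$$
It stays true when $t$ decreases. Let $\sigma(x)$ be the largest $t\in R_x$ that satisfies it.

**Proposition 2.** *In a feasible instance, $\sigma(x)$ exists for every $x\in V$, and:*

1. *an arc $(y,x)$ is supported if and only if $e_x(y)<\sigma(x)$;*
2. *a value $t\in R_x$ is supported if and only if $e(x)\le t\le\sigma(x)$.*

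*Proof.* Let $t\in R_x$. We show that some solution selects $(y,x)$ and has $r_x=t$ if and only if $e_x(y)<t$ and (2) holds.

In such a solution, the selected path to $y$ avoids $x$, so $e_x(y)\le r_y<t$. The selected path to any $z\ne x$ either avoids $x$ or has a suffix that starts at $x$. Thus $e_x(z)\le r_z$ or $e_{x,t}(z)\le r_z$, which gives (2).

Conversely, put $r_x=t$, and let $r_z$ be the left-hand side of (2) for $z\neq x$. As above, $r_z\in R_z$. For each $z\ne x$, select the last arc $(p,z)$ of a path attaining $r_z$. This path is at $p$ at a time at least $r_p$, so $r_p<r_z$. Finally select $(y,x)$, which is allowed because $r_y\le e_x(y)<t$.

The existence of $\sigma(x)$ and item 1 follow. For item 2, note that for $t\in R_x$ we have $e(x)\le t$ exactly when $e_x(y)<t$ for some arc $(y,x)$. □

### 4.2 A common height limit

Both reductions start from the following problem.

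**Definition 4.** *A* pair problem *consists of a digraph $D$ and $q\ge1$ pairs $(a_j,b_j)$. The digraph has $N$ nodes, arranged in layers $0,\dots,\ell$, and $M$ arcs, each going from one layer to the next. Each $a_j$ lies in layer $0$ and each $b_j$ in layer $\ell$. The task is to decide, for every $j$, whether $a_j$ reaches $b_j$.*

*An instance* encodes *the pair problem if:*

1. *it is feasible, it has one potential root, and its flow graph is acyclic;*
2. *its flow graph contains $D$, and nothing else in the instance depends on the arcs of $D$;*
3. *it has $q$* test arcs*, the $j$-th of which is supported if and only if $a_j$ reaches $b_j$ in $D$.*

The two constructions share a frame. There is a *spine* $s\to x_0\to x_1\to\dots\to x_q$, and $x_0$ is the only potential root. For $i\ge1$, the node $x_i$ has exactly one other entering arc, the test arc $(f_i,x_i)$.

*Scenario $j$* is the instance obtained by deleting $(x_{j-1},x_j)$. In a scenario, a node $z$ is *on time* if $e(z)\le u_z$. By Proposition 1, the $j$-th test arc is supported exactly when all nodes are on time in scenario $j$.

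**Proposition 3.** *Every pair problem is encoded by a uniform instance with horizon $H=5q+\ell+4$, with $N+O(q(q+\ell))$ nodes and $O(M+N+q(q+\ell))$ arcs. The instance can be built in time linear in its size.*

*Proof.* Let $B=4q+\ell+1$. Start from $D$ and the spine. For $i=1,\dots,q$, add a *checker* $c_i$, the arc $(b_i,c_i)$, and four paths through new nodes:

- a *feeder* of length $q+2i$ from $x_0$ to $x_i$, whose last arc is $(f_i,x_i)$;
- an *entry* of length $4q-2i+1$ from $x_{i-1}$ to $a_i$;
- a *bypass* of length $3q+\ell+2-3i$ from $x_i$ to $c_i$;
- a *tail* of length $H-(B-i)$ from $c_i$ to a new sink.

Finally, add a path of length $B$ from $x_0$ to a new node $o$, and an arc from $o$ to every node of $D$. The flow graph is acyclic and has the stated size. The tail of $c_i$ is on time exactly when $e(c_i)\le B-i$.

Consider scenario $j$. We have $e(x_i)=i$ for $i<j$, and $e(x_i)=q+j+i$ for $i\ge j$. The bypass therefore reaches $c_i$ at time
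$$(B-i)+(1-q-i)\quad\text{if } i<j,\qquad\qquad (B-i)+(j+1-i)\quad\text{if } i\ge j.$$
This is at most $B-i$ exactly when $i\ne j$.

The $i$-th entry reaches $a_i$ at time $4q-i$ if $i\le j$, and at time $5q+j-i$ if $i>j$. So the $j$-th entry arrives at time $4q-j$, and all the others arrive later.

A path that enters $D$ through an entry takes $\ell+1$ further steps to reach $c_j$. It arrives by time $B-j$ exactly when it uses the $j$-th entry. A path through $o$ arrives after time $B$. Hence $e(c_j)\le B-j$ if and only if $a_j$ reaches $b_j$.

Every node outside the tails is reached by time $\max(5q,B+1)\le H$, using $o$ for the nodes of $D$. This proves item 3 of Definition 4.

When no arc is deleted, these times can only decrease. Moreover $e(x_i)=i$ for all $i$, so every bypass arrives by time $B-i$. The instance is thus feasible. □

### 4.3 Interval domains

To go beyond $q=\sqrt n$, the private paths must be shared. We replace them with two lines. As $j$ grows, scenario $j$ makes one line later and the other earlier. The first line then serves the checkers with index above $j$, and the second those with index below $j$. Lower bounds on heights make the time of entry into $D$ grow with $|i-j|$, which singles out $a_j$.

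**Proposition 4.** *Every pair problem is encoded by an interval instance with horizon $H=5q+\ell+4$, with $N+10q+2\ell+6$ nodes and $O(M+N+q+\ell)$ arcs. The instance can be built in time linear in its size.*

*Proof.* Let $E=3q+\ell+3$, so that $H=E+2q+1$. Domains are $[0,H]$ unless stated otherwise. To $D$ and the spine, add:

- the *late line* $w_0\to w_1\to\dots\to w_{q+\ell+3}$, where $w_0=x_q$, and an arc from its last node to every node of $D$;
- the *early line* $y_1\to y_2\to\dots\to y_{E+2q-1}$, and the arcs $(x_i,y_{2i+1})$ for $0\le i<q$.

For $i=1,\dots,q$, add three more nodes:

| Node | Domain | Arcs from | Arc to |
|---|---|---|---|
| feeder $f_i$ | $[q+3i-1,\,H]$ | $x_0$ | $x_i$ |
| gate $g_i$ | $[3q+i+1,\,H]$ | $w_{q-i}$ | $a_i$ |
| checker $c_i$ | $[0,\,E+i]$ | $b_i$, $\ w_{q+\ell+4-i}$, $\ y_{E+2i-1}$ | none |

The sizes are as stated. A topological order is $s$, $x_0$, the feeders, the rest of the spine, the two lines, the gates, $D$, and the checkers. We now compute the earliest times in scenario $j$.

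*Spine.* The feeder $f_i$ reaches $x_i$ at time $q+3i$. Hence $e(x_i)=i$ for $i<j$. For $i\ge j$,
$$e(x_i)=\min_{j\le h\le i}\,(q+3h+i-h)=q+2j+i.$$

*Lines.* It follows that $e(w_h)=2q+2j+h$. For $h\ge 2q-1$, a path that joins the early line from $x_i$ reaches $y_h$ at time $e(x_i)-2i+h$. This equals $h-i$ if $i<j$, and it exceeds $h$ if $i\ge j$. Hence $e(y_h)=h-j+1$.

*Gates.* We have
$$e(g_i)=\max(3q+2j-i+1,\ 3q+i+1)=3q+1+j+|i-j|. \tag{3}$$

*Checkers.* The late line reaches $c_i$ at time
$$e(w_{q+\ell+4-i})+1=(E+i)+2(j+1-i),$$
which is on time exactly when $i>j$. The early line reaches it at time
$$e(y_{E+2i-1})+1=(E+i)+(i+1-j),$$
which is on time exactly when $i<j$. Thus all checkers other than $c_j$ are on time, and $c_j$ can be on time only through $D$.

A path from the end of the late line enters $D$ at time $E+2j+1$, which is already too late for $c_j$. By (3), a path through $g_i$ reaches $c_j$, at the earliest, at time
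$$e(g_i)+\ell+2=(E+j)+|i-j|.$$
Such a path exists exactly when $a_i$ reaches $b_j$. Therefore $c_j$ is on time if and only if $a_j$ reaches $b_j$.

*Other nodes.* The spine, the feeders, the gates and the late line are reached by time $E+2q$. The same holds for the early line, because $x_0$ reaches $y_h$ at time $h$. Every node of $D$ is reached by time $E+2j+1\le H$. This proves item 3 of Definition 4.

When no arc is deleted, these times can only decrease. The late line then reaches $c_i$ at time $2q+\ell+5-i\le E+i$. The instance is thus feasible. □

*Remark 1.* In these two constructions $e_{x_j}(f_j)$ equals $q+2j-1$ and $q+3j-1$ respectively. By Proposition 2, the values $\sigma(x_j)$ therefore solve the pair problem. So the time and communication bounds below hold if one only filters the arcs, and also if one only tightens the upper bounds of the heights.

### 4.4 Bounds on running time

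**Proposition 5.** *Consider either uniform instances and $0<\gamma\le1/2$, or interval instances and $0<\gamma\le1$. Let $\varepsilon>0$.*

1. *Under the $k$-Cycle hypothesis, no algorithm enforces GAC in $O(n^{1+\gamma-\varepsilon})$ time on all such instances with $m\le2n$ and $H\le n^\gamma$.*
2. *Let $\max(1,2\gamma)\le\alpha\le2$. Under the triangle hypothesis, no combinatorial algorithm enforces GAC in $O(n^{\alpha+\gamma-\varepsilon})$ time on all such instances with $m\le 2n^\alpha$ and $H\le n^\gamma$.*

*Both statements hold even for feasible instances with one potential root and an acyclic flow graph.*

*Proof.* We may assume $\varepsilon\le\gamma$. An encoding can be padded with new nodes of domain $[0,H]$, each entered by one arc from $x_0$. If the encoding has $O(\nu)$ nodes, $O(\nu^\alpha)$ arcs and horizon $O(\nu^\gamma)$, padding it to a large enough $n=\Theta(\nu)$ ensures $m\le2n^\alpha$ and $H\le n^\gamma$.

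*Item 1.* Fix $k$, and take a digraph with $M$ arcs and no isolated node. Colour-coding [2] gives, in $O(M\log M)$ time, $O(\log M)$ colourings such that every $k$-cycle is coloured $0,\dots,k-1$ in order by one of them.

For one colouring, let the colour classes be the layers $0,\dots,k-1$, and let layer $k$ be a copy of layer $0$. Keep the arcs between consecutive layers, and pair each node of layer $0$ with its copy. There is a $k$-cycle if and only if some pair is connected for some colouring.

Split the at most $2M$ pairs into $O(M^{1-\gamma})$ groups of size at most $q=\lceil M^\gamma\rceil$. Encode each group by Proposition 3 or 4. Each encoding has $O(M)$ nodes and arcs, since $q^2=O(M)$ in the uniform case. After padding, the supposed algorithm handles each in $O(M^{1+\gamma-\varepsilon})$ time. The total is $O(M^{2-\varepsilon}\log M)$ for every fixed $k$, contrary to the hypothesis.

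*Item 2.* Given a graph with $N$ nodes, take four copies of its node set as layers, and join consecutive layers according to its edges. A node lies in a triangle exactly when its first copy reaches its last copy.

Put $\nu=N^{2/\alpha}\ge N$ and $q=\lceil\nu^\gamma\rceil\le N$. Split the $N$ pairs into $O(N/q)$ groups of size at most $q$. Each encoding has $O(\nu)$ nodes and $O(\nu^\alpha)$ arcs. The total time is $O((N/q)\,\nu^{\alpha+\gamma-\varepsilon})=O(N^{3-\varepsilon})$, contrary to the hypothesis. □

In particular, on sparse digraphs the exponent is at least $3/2$ for a height limit and $2$ for intervals. For combinatorial algorithms on dense digraphs, it is at least $5/2$ and $3$ respectively.

### 4.5 Unconditional bounds

Suppose now that the nodes and the height domains are public, and that the arcs are divided between two players. At the end, each player must know which of their own arcs are supported, and both must know the filtered height domains.

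**Proposition 6.** *Let $n$ be large and $11\le H\le n-1$. On instances with $n$ nodes and horizon at most $H$, every protocol with error probability at most $1/3$ exchanges $\Omega(n\min(H,\sqrt n))$ bits in the uniform case, and $\Omega(nH)$ bits in the interval case.*

*Proof.* Take $\ell=2$, with layers $\{a_1,\dots,a_q\}$, $W$ and $\{b_1,\dots,b_q\}$. Choose the largest $q$ such that $5q+6\le H$ and the encoding has at most $n/2$ nodes outside $W$. Then $q=\Theta(\min(H,\sqrt n))$ for Proposition 3, and $q=\Theta(H)$ for Proposition 4. Let $W$ supply the remaining nodes, so that $|W|\ge n/2$.

Let the players hold sets $X,Y\subseteq\{1,\dots,q\}\times W$. The first player takes the arcs $(a_j,w)$ with $(j,w)\in X$, together with all arcs outside $D$. The second takes the arcs $(w,b_j)$ with $(j,w)\in Y$. Some test arc is supported if and only if $X\cap Y\ne\emptyset$. The theorem quoted in Section 3.3 gives the bound $\Omega(q|W|)$. □

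This is not a bound on time, but it limits the method of [10]. Call a *sweep* one breadth-first search, depth-first search, earliest-time computation, strong component computation or dominator tree computation. A sweep runs on those arcs that lie in a set of pairs chosen by the caller, possibly after reversing them. It breaks ties by node number and returns its trees and labels.

A *sweep algorithm* sees the arcs only through sweeps, and may compute without limit between them. It outputs the filtered height domains and a set of pairs whose intersection with the arc set is the set of supported arcs. Without heights, the dominator rule needs one sweep.

**Proposition 7.** *For $n$ and $H$ as in Proposition 6, a sweep algorithm needs $\Omega(\min(H,\sqrt n)/\log n)$ sweeps in the uniform case, and $\Omega(H/\log n)$ sweeps in the interval case.*

*Proof.* By Proposition 6, it suffices that two players can simulate a sweep with $O(n\log n)$ bits.

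In a breadth-first or Dijkstra search, each player announces at each step their best arc from a settled node to an unsettled one. This costs $O(\log n)$ bits per settled node. A depth-first search has $O(n)$ steps, at each of which the players name their first unvisited out-neighbour of the current node, if any. Two such searches give the strong components.

The Lengauer–Tarjan algorithm [14] reads the arcs only in one depth-first search and, for each node, in one minimum over its predecessors of values determined by the earlier steps. Each player announces their part of that minimum. □

The same simulation gives the first row of Table 1.

## 5 Matching Filtering Algorithms

Both algorithms begin by computing $e$ and checking Proposition 1. We then assume that the instance is feasible, and let $T$ be a tree of earliest paths from $s$. Ancestors and descendants refer to $T$. By Proposition 2, it remains to find $\sigma(x)$ for each node and $e_x(y)$ for each arc $(y,x)$.

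### 5.1 Arbitrary domains

**Proposition 8.** *GAC can be enforced in $O(mH\log^2n)$ time for arbitrary height domains.*

*Proof.* Let $U_x$ be the subtree of $x$, and let $m_x$ count the arcs whose head is in $U_x$. Times increase strictly along $T$, so each node lies in at most $H+1$ of these subtrees. Hence $\sum_x m_x\le(H+1)m$.

Outside $U_x$ we have $e_x=e$. If $t\ge e(x)$, then $e_{x,t}\ge e$, so the left-hand side of (2) also equals $e$ outside $U_x$. One Dijkstra search inside $U_x$, started from these known values, therefore computes $e_x$. The same search with $x$ fixed at time $t$ tests (2).

Each search costs $O(m_x\log n)$, and a binary search over the values $t\ge e(x)$ of $R_x$ finds $\sigma(x)$. □

### 5.2 Upper bounds only

In this subsection the instance is capped, so $T$ is a breadth-first tree. We call $e(z)$ the *level* of $z$. Along an arc, the level increases by at most one. The first proposition is a tool, built from the replacement path techniques of Section 3.2.

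**Proposition 9.** *After $O(m\sqrt n\log n)$ preprocessing, any value $e_x(z)$ with $z\neq x$ can be obtained in $O(\sqrt n)$ time.*

*Proof.* If $z$ is not a descendant of $x$, the answer is $e(z)$. For the other queries, partition $V$ into *heavy paths* by joining each internal node to a child with a largest subtree.

For a heavy path $P$, let $U$ be the subtree of its top node, let $m_U\ge|U|$ count the arcs with head in $U$, and let $\kappa=\lceil\sqrt{|U|}\rceil$. The sets $U$ containing a given node form a chain whose sizes at least double, so $\sum_P\kappa\, m_U=O(m\sqrt n)$. It therefore suffices to prepare the queries with $x\in P$ and $z\in U$ in $O(\kappa\, m_U\log n)$ time.

Let $F_U$ consist of the arcs inside $U$, each of length one, and a new source $s'$. For each arc $(y,z)$ with $y\notin U$ and $z\in U$, add an arc $(s',z)$ of length $e(y)+1$. The tree path to such a $y$ avoids $U$. Hence $e_x(z)$ is the distance from $s'$ to $z$ in $F_U-x$. We put $e_x(s')=0$.

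*Blocks.* Starting from the top of $P$, group the levels into blocks $0,\dots,\kappa$ of $\kappa$ consecutive levels each. Block $\kappa$ contains no node of $U$. Let $S_j$ be the set of nodes of $U$ on a level of block $j$ that has the fewest of them. This set may be empty, and $\sum_j|S_j|\le|U|/\kappa\le\kappa$.

Fix $j<\kappa$ and define:

- $I$, the set of nodes of $P$ in block $j$;
- $S=S_{j+1}$ and $K=I\cup S$, so that $|K|\le2\kappa$;
- $Z$, the set of nodes of $U$ in blocks $j$ and $j+1$.

A *piece* is a path of $F_U$ that starts in $K\cup\{s'\}$, has no interior node in $K$, and stays inside $Z$ if it starts in $I$. Let $\pi(v,z)$ be the least length of a piece from $v$ to $z$.

*Claim.* If $x\in I$ and $e_x(z)$ is finite, some shortest path from $s'$ to $z$ in $F_U-x$ is a concatenation of pieces.

Take any shortest path, and let $y$ be its last node that is $s'$ or lies in a block before $j$. If $y\ne s'$, replace the prefix up to $y$ by the path that follows $T$. This prefix is shortest and avoids $K$. Now cut the path at its nodes in $K$. A part that starts in $I$ comes after $y$, so it visits no block before $j$. It starts at a level smaller than that of $S$, and its interior avoids $S$, so it never passes that level. It thus stays inside $Z$, which proves the claim.

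A piece whose ends differ from $x$ avoids $x$, because $x\in K$. Together with the claim, this gives
$$e_x(z)=\min_{v\in (K\cup\{s'\})\setminus\{x\}}\big(e_x(v)+\pi(v,z)\big). \tag{4}$$
A query evaluates (4) in $O(\kappa)$ time. It remains to tabulate the two terms.

*The values $\pi$.* Run one search in $F_U$ from each node of $S\cup\{s'\}$, and one search inside $Z$ from each node of $I$. No search continues through a node of $K$ other than its start. Over all $j$, there are at most $2\kappa$ searches in $F_U$. There are at most $\kappa$ searches in each set $Z$, and each node lies in at most two such sets.

*The values $e_x$ on $K$.* For each $x\in I$, run Dijkstra's algorithm from $s'$ on the arcs inside $Z\setminus\{x\}$, together with shortcuts $(v,v')$ of length $\pi(v,v')$ for $v\in S\cup\{s'\}$ and $v'\in K\setminus\{x\}$. Every path in this graph represents a walk of $F_U-x$. By the claim, a shortest path to each reachable node of $K\setminus\{x\}$ is represented. The computed values are thus correct.

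Over all $j$ there are at most $\sum_j2\kappa(|S_{j+1}|+1)\le4\kappa^2=O(m_U)$ shortcuts, each used in at most $\kappa$ searches. Both tables therefore take $O(\kappa\, m_U\log n)$ time. □

We turn to $\sigma$. Let $\mathrm{slack}(z)=u_z-e(z)$, and call $x\neq z$ *critical* for $z$ if $e_x(z)>u_z$. Such an $x$ is an ancestor of $z$, so $e_{x,t}(z)=t+e(z)-e(x)$. Condition (2) then gives
$$\sigma(x)=\min\Big(u_x,\ e(x)+\min\{\mathrm{slack}(z): x\text{ is critical for }z\}\Big), \tag{5}$$
where an empty minimum is infinite. There may be $\Theta(n^2)$ critical pairs, so we cannot list them. The next property lets us use binary search instead.

**Proposition 10.** *Let $z$ lie in the subtree of $c\in V$. List, from the source downwards, the proper ancestors $x\in V$ of $c$ that satisfy $e_x(c)-e(c)>\mathrm{slack}(z)$. The proper ancestors of $c$ that are critical for $z$ form a prefix of this list.*

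*Proof.* If a proper ancestor $x$ of $c$ is not listed, then $e_x(z)\le e_x(c)+e(z)-e(c)\le u_z$. So $x$ is not critical for $z$.

Now let $x$ precede $x'$ in the list, and suppose that $x'$ is critical for $z$ but $x$ is not. Some path avoiding $x$ reaches $z$ by time $u_z$. It must visit $x'$, say at time $t$, and then $t+e(z)-e(x')\le u_z$. The tree path from $x'$ to $c$ avoids $x$, so
$$e_x(c)\le t+e(c)-e(x')\le e(c)+\mathrm{slack}(z).$$
This contradicts the presence of $x$ in the list. □

**Proposition 11.** *GAC can be enforced on capped instances in $O(m\min(H,\sqrt n)\log^2n)$ time.*

*Proof.* If $H\le\sqrt n$, use Proposition 8. Otherwise build the structure of Proposition 9. The values $e_x(y)$ for the arcs $(y,x)$ take $m$ queries.

To evaluate (5), take a component $C$ of $T-s$ and a node $c$ whose removal leaves parts of size at most $|C|/2$. We treat the ancestor–descendant pairs $(x,z)$ of $C$ whose tree path contains $c$, and then recurse on the parts. The pairs with $x=c$ take one query each.

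For the other pairs, first query $\Delta_x=e_x(c)-e(c)$ for every proper ancestor $x$ of $c$ in $C$. Process the nodes $z\in C$ of the subtree of $c$ by decreasing slack. Keep the ancestors with $\Delta_x>\mathrm{slack}(z)$ in a balanced search tree ordered by level. By Proposition 10, $O(\log n)$ queries find the deepest of them that is critical for $z$, if there is one. Call it $d(z)$.

An ancestor $x$ is critical for $z$ exactly when $d(z)$ exists, $x$ is at or above $d(z)$, and $\mathrm{slack}(z)<\Delta_x$. One running minimum along the ancestors gives, for each $x$, the least slack $\mu_x$ among the nodes $z$ whose $d(z)$ is at or below $x$. If $\mu_x<\Delta_x$, then $\mu_x$ is the contribution of these pairs to the inner minimum of (5). Otherwise they contribute nothing.

The recursion has depth $O(\log n)$, so it makes $O(n\log^2n)$ queries. The total time is $O(m\sqrt n\log^2n)$. □

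*Remark 2.* Filtering raises the lower bound of $r_x$ to $e(x)$. In a capped instance this bound is implied by the arcs, and it stays implied when arcs are removed, so it can be ignored. Proposition 11 therefore applies throughout a search that branches on successors, provided no other constraint raises a lower bound or makes a hole in a height domain.

### 5.3 Communication

**Proposition 12.** *Two players can enforce GAC deterministically with $O(nH\log^2n)$ bits for arbitrary domains, and with $O(n\min(H,\sqrt n)\log^2n)$ bits on capped instances.*

*Proof.* Apart from the final test of each arc, the algorithms above read the arcs only in Dijkstra searches. As in Proposition 7, a search costs $O(\log n)$ bits per node whose value it computes.

The searches of Proposition 8 compute $O(\log n)\sum_x|U_x|=O(nH\log n)$ values. Those of Proposition 9 compute $\sum_PO(\kappa|U|)=O(n\sqrt n)$ values. All the results are public, so each player can apply Proposition 2 to their own arcs. □

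## 6 Conclusion

Under the $k$-Cycle hypothesis, linear-time filtering of the `tree` constraint does not extend to the height variables of its basic model. On sparse digraphs, the optimal exponent is then $3/2$ for a height limit and $2$ for time windows. The corresponding overheads, $\sqrt n$ and $n$, are unconditionally necessary up to logarithms for communication and for the number of searches or dominator computations.

Two ranges remain open. On dense digraphs our time bounds only concern combinatorial algorithms, and fast matrix multiplication may do better. For interval domains at intermediate densities, we have shown $mH$ to be conditionally optimal for combinatorial algorithms only when $H\le\sqrt m$.
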